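# From Bounded Workflow Nets to LTL$_f$ Declarative Specifications, When Silent AND-Gateways Can Be Peeled

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imperative process models route cases through silent steps that leave no event behind, so a declarative counterpart must refer to the visible activities alone. Barbaro, Varricchione, Montali and Di Ciccio translate a Workflow net into an equivalent LTL$_f$ specification of linear size, provided that the net is safe, sound and entirely visible. We relax all three assumptions, keeping distinct labels on visible transitions. (1) We translate every Workflow net, sound or not, that is $k$-bounded on its runs and whose silent AND-gateways are removed by a simple peeling procedure. If peeling removes all silent transitions, a net with $|F|$ arcs yields $O(k|F|)$ distinct subformulae. Otherwise, the bound has a further factor exponential in the size of the largest remaining component. (2) We determine which combinations of silent gateways and silent cycles guarantee that a sound net has an LTL$_f$ specification. There are exactly three minimal obstacles, and our translation covers every combination that avoids them. (3) We prove that the bound $O(k|F|)$ is optimal in the worst case.

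**Keywords:** Process modeling, Petri nets, silent transitions, Linear Temporal Logic on finite traces

## 1 Introduction

A process can be described imperatively, by a Workflow net [1] that generates its executions, or declaratively, by temporal constraints that they must satisfy. An exact translation from the first description to the second lets one check recorded behavior against separate rules without changing what counts as correct.

Barbaro et al. [2] gave such a translation for safe and sound Workflow nets. It emits one Declare constraint per place and has linear size. Its alphabet, however, is the set of all transitions. Nets obtained from process diagrams or discovery algorithms usually contain silent transitions, which implement gateways and skips. A constraint that mentions them cannot be evaluated on a recorded trace, and LTL$_f$ is not closed under erasing letters. Qureshi et al. [15] also name silent transitions as an unresolved difficulty for their translation.

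Our aim is to extend the equivalence theorem of [2] to specifications over the visible transitions, and to unsafe and unsound nets. We *peel* silent transitions off the net one at a time, scheduling each as early or as late as possible. The schedules are computed inside the logic by small counters. What remains, the *core*, is treated as a flow problem, provided that it has no AND-gateway. For a net that is $k$-bounded on runs, the result has $O(4^m k|F|)$ distinct subformulae, where $m$ is the largest number of places in a component of the core (Theorem 1). The nets of [2] have $k=m=1$.

Some restriction on silent transitions is necessary. Among the 32 combinations of silent XOR-splits, XOR-joins, AND-splits, AND-joins and cycles, exactly 20 guarantee that a sound net has a specification, and Theorem 1 covers all 20 (Theorem 3). For safe and sound nets without silent cycles, every combination either allows size $O(|F|\log|F|)$ or includes a net with no specification (Corollary 2). Unlike those of [2], our constraints do not come from a fixed repertoire of templates. Theorem 4 shows that this is unavoidable and that the product $k|F|$ is optimal.

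Section 2 fixes the notation. Section 3 presents the translation with its correctness and complexity, and Section 4 establishes its scope and optimality. Sections 5 and 6 discuss related work and open questions.

## 2 Background

### 2.1 Linear Temporal Logic on finite traces

As in [2], formulae are built from letters with Boolean connectives, strong next $\mathbf X$ and yesterday $\mathbf Y$, and non-strict until $\mathbf U$ and since $\mathbf S$. A non-empty finite trace satisfies a formula if its first position does. We put $\mathit{first}=\neg\mathbf Y\,\mathit{true}$ and $\mathit{last}=\neg\mathbf X\,\mathit{true}$.

A *specification* is a finite set of formulae, called *constraints*, read as a conjunction. Its *size* is its number of distinct subformulae. Written without sharing, it may be much longer.

**Observation 1** ([13], as LTL$_f$ is first-order definable). *The language of a specification is regular. For all words $u,v,w$, membership of $uv^nw$ in it is the same for all sufficiently large $n$.*

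It is convenient to append an end marker $\#$ to traces.

**Lemma 1.** *For every formula $\varphi$ there is a formula $\varphi'$, of size linear in that of $\varphi$, such that $w\models\varphi'$ iff $w\#\models\varphi$ for all traces $w$ without $\#$.*

*Proof.* For each subformula $\psi$ we define $\psi'$, giving its value at the same position of $w\#$, and $\psi^\#$, giving at the last position of $w$ its value at the marker. Both maps commute with Boolean connectives. For ordinary letters, $a'=a$ and $a^\#=\mathit{false}$. For the marker, the two formulae are $\mathit{false}$ and $\mathit{true}$. The other cases are:

$$
\begin{aligned}
(\mathbf X\psi)'&=\mathbf X\psi'\vee(\mathit{last}\wedge\psi^\#), & (\mathbf X\psi)^\#&=\mathit{false},\\
(\mathbf Y\psi)'&=\mathbf Y\psi', & (\mathbf Y\psi)^\#&=\psi',\\
(\chi\,\mathbf U\,\psi)'&=\chi'\,\mathbf U\,(\psi'\vee(\mathit{last}\wedge\chi'\wedge\psi^\#)), & (\chi\,\mathbf U\,\psi)^\#&=\psi^\#,\\
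(\chi\,\mathbf S\,\psi)'&=\chi'\,\mathbf S\,\psi', & (\chi\,\mathbf S\,\psi)^\#&=\psi^\#\vee(\chi^\#\wedge(\chi'\,\mathbf S\,\psi')).
\end{aligned}
$$

Correctness follows by structural induction. ∎

### 2.2 Workflow nets

A *Workflow net* $\mathcal W=(P,T,F)$ is a Petri net with unweighted arcs, a source place $\iota$ and a sink place $o$, in which every node lies on a path from $\iota$ to $o$. We write markings as sums of places, and transitions as $t:\text{inputs}\to\text{outputs}$. The effect of $t$ on $p$ is $C(p,t)\in\{-1,0,1\}$. A *run* is a firing sequence from the marking $\iota$ to exactly the marking $o$.

The net is *$k$-bounded* if no reachable marking has more than $k$ tokens on a place, and *safe* if it is 1-bounded. It is *$k$-bounded on runs* if this holds for the markings visited by runs. It is *sound* if $o$ is reachable from every reachable marking and every transition is enabled at some reachable marking.

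In a sound net, no reachable marking strictly contains another. Otherwise a marking strictly containing $o$ would be reachable, and all its successors would have at least two tokens. By Dickson's lemma, a sound net is therefore $k$-bounded for some $k$.

### 2.3 Silent transitions

Let $T=V\uplus H$, where the transitions in $V$ are *visible* and those in $H$ are *silent*. The language $L(\mathcal W)$ consists of the non-empty projections of runs onto $V$. A specification over $V$ is *equivalent* to $\mathcal W$ if its language is $L(\mathcal W)$.

**Definition 1 (Silent features).** The *silent subnet* consists of $H$ with its incident arcs and places. Within this subnet:

- an *XOR-split* (*XOR-join*) is a place with at least two outgoing (incoming) arcs;
- an *AND-split* (*AND-join*) is a transition with at least two outgoing (incoming) arcs;
- a *cycle* is a directed cycle.

A silent transition with one input and one output is *simple*.

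Fix $w=t_1\cdots t_{N-1}\in V^+$, and treat $t_N=\#$ as a transition with input $o$ and no output. *Gap $i$* is the stretch of silent firings just before $t_i$. Let $\mathit{out}_p(i)\in\{0,1\}$ indicate that $p$ is an input of $t_i$. Let $\mathit{in}_p(i)$ indicate that $p$ is an output of $t_{i-1}$ or, for $i=1$, that $p=\iota$.

All integer sequences have value $0$ at index $0$, and $\partial f(i)=f(i)-f(i-1)$.

**Definition 2 (Schedule).** A *schedule* of $w$ is a family $(x_\tau)_{\tau\in H}$ of non-decreasing integer sequences on $\{0,\dots,N\}$ such that, for every place $p$,

$$r_p(i):=\sum_{j=1}^{i}\big(\mathit{in}_p(j)-\mathit{out}_p(j)\big)+\sum_{\tau\in H}C(p,\tau)\,x_\tau(i)$$

is non-negative and $r_p(N)=0$.

The next lemma adapts the classical marking-equation argument for acyclic nets [14].

**Lemma 2.** *Suppose that all transitions on silent cycles are simple.*

*(a) A trace belongs to $L(\mathcal W)$ iff it has a schedule.*

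*(b) If $\mathcal W$ is $k$-bounded on runs, every schedule satisfies $r_p\le k$. For every set $D$ of silent transitions lying on no silent cycle, it also satisfies $\partial x_\tau\le k$ for $\tau\in D$, and $|\sum_{\tau\in D}C(p,\tau)\partial x_\tau|\le k$.*

*Proof.* Given a run, let $x_\tau(i)$ count the firings of $\tau$ before $t_i$. Then $r_p(i)$ counts the tokens on $p$ after $t_i$ has consumed and before it has produced. Hence $x$ is a schedule.

Conversely, given a schedule, the multiset $\partial x(i)$ has the effect needed to lead from the marking $r(i-1)+\mathit{in}(i)$ to $r(i)+\mathit{out}(i)$. While its support contains a cycle, delete one copy of each transition on that cycle. These transitions are simple, so the effect is unchanged. Fire the rest in topological order. Each place receives all its tokens before losing any, and its final count is non-negative, so every firing is enabled. The resulting marking enables $t_i$, and equals $o$ for $i=N$. This yields a run and proves (a).

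In this run, no place receives or loses more than $k$ tokens within a gap, again because it receives before it loses. No firing of a transition in $D$ was deleted, and every transition has an input. This gives (b). ∎

## 3 Synthesis of LTL$_f$ specifications from Workflow nets

We first introduce peeling and counters, then state the algorithm and prove it correct.

### 3.1 Peeling and counters

**Definition 3 (Peeling, core).** Start with $R=H$. A place is *private* if exactly one arc links it to $R$. Remove $\tau$ from $R$ if all its inputs are private, tagging it *early*, or if all its outputs are private, tagging it *late*. If both hold, choose either. The places on the chosen side are the *guards* of $\tau$. Repeat until no removal is possible. The remaining set is the *core*.

A removable transition stays removable when others are removed, so the core does not depend on the order. It contains every transition on a silent cycle, since the first one to be removed would have a non-private place on both sides.

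If the silent subnet is a forest as an undirected multigraph, the core is empty, whichever gateways occur. Indeed, a deepest transition in a rooted tree has at most one non-private neighbor.

Suppose that all core transitions are simple. They are then the edges of a directed graph on $P$. Its weakly connected components, singletons included, are the *components* of the core. A subset of a component is *closed* if no edge enters it.

A *signal* is an integer sequence on the positions of $w\#$ whose bits, in two's complement, are given by formulae. Addition, subtraction, comparison, minimum, clipping to an interval, and $\partial$ each cost $O(b)$ new subformulae on $b$-bit signals. A balanced sum of $n$ such signals costs $O(nb)$. Applying $\mathbf X$ bitwise to $d$ gives the signal $\mathbf Xd$, with value $d(i+1)$ at $i<N$ and $0$ at $N$.

For $c\ge1$, the *counter* $s=\mathrm{cnt}_c(d)$ is defined by

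$$s(i)=\min\{c,\max\{0,s(i-1)+d(i)\}\}.$$

The counter $\mathrm{cnt}^{\leftarrow}_c(d)$ runs backwards in the same way, from value $0$ at $N+1$.

**Lemma 3.** *If $d$ is a $b$-bit signal, both counters are signals costing $O(b+c)$ new subformulae.*

*Proof.* Clipping $d$ to $[-c,c]$ does not change the counter. For $c=1$, the counter is the truth value of $(d\ge0)\,\mathbf S\,(d>0)$. For $c=c_1+c_2$, put $s_1=\mathrm{cnt}_{c_1}(d)$ and $s_2=\mathrm{cnt}_{c_2}(d-\partial s_1)$. We check that $s=s_1+s_2$ obeys the recurrence of $\mathrm{cnt}_c(d)$.

- If $s_1(i-1)+d(i)\in[0,c_1]$, the second counter receives $0$, and $s(i)=s(i-1)+d(i)\in[0,c]$.
- If it exceeds $c_1$, the second counter receives the excess, and $s(i)=\min\{c,s(i-1)+d(i)\}$.
- If it is negative, the second counter receives that negative amount, and $s(i)=\max\{0,s(i-1)+d(i)\}$.

Splitting evenly gives cost $K(c)=K(\lceil c/2\rceil)+K(\lfloor c/2\rfloor)+O(\log c)$, which is $O(c)$. The backward counter is the mirror image. ∎

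### 3.2 The algorithm

The algorithm builds a signal $e_\tau$ for each peeled transition, prescribing how often it fires in each gap. At any stage, we write

$$d_p=\mathit{in}_p-\mathit{out}_p+\sum_{\sigma\text{ already treated}}C(p,\sigma)\,e_\sigma,\qquad d_S=\sum_{p\in S}d_p .$$

Here $\mathit{in}_p$ and $\mathit{out}_p$ are expressed by disjunctions of letters, $\mathbf Y$ and $\mathit{first}$. For a component $Q$ and its closed subsets $S\ne Q$, we use the recurrences

$$
g_Q(i)=g_Q(i-1)+d_Q(i),\qquad g_S(i)=\min\{g_S(i-1)+d_S(i),\ c_S(i)\},\tag{1}
$$

where $c_S$ is the minimum of $g_{S'}$ over the closed sets $S'$ with $S\subsetneq S'\subseteq Q$. They have a unique solution.

> **Algorithm 1.** *Input:* a Workflow net whose core transitions are simple, and $k\ge1$.
>
> 1. Peel the silent subnet.
> 2. Treat each peeled transition $\tau$ in order of removal. Fix a guard $p_0$. For this step only, clip $d_p$ to $[-2k,2k]$ for each guard $p$. With $p$ ranging over the guards, put
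> $$D_p=\mathrm{cnt}_{2k}(k\cdot\mathit{first}+d_p-d_{p_0})-k,\qquad d=d_{p_0}+\partial\min_p D_p .$$
> Let $e_\tau$ be $d-\partial\,\mathrm{cnt}^{\leftarrow}_k(-\mathbf Xd)$ if $\tau$ is early, and $\partial\,\mathrm{cnt}_k(d)-d$ if it is late. Clip $e_\tau$ to $[0,k]$.
> 3. For each component $Q$, with $q=|Q|$, define from larger closed sets to smaller ones
> $$\hat g_Q=\mathrm{cnt}_{qk}(d_Q),\qquad \hat c_S=\min_{S'\supsetneq S}\hat g_{S'},\qquad \hat g_S=\hat c_S-\mathrm{cnt}_{qk}(\partial\hat c_S-d_S),$$
> clipping each $\hat g_S$ to $[0,qk]$. Emit the constraint $\mathrm{Flow}(Q)$: the signals $\hat g$ satisfy (1) at every position, and $\hat g_Q(N)=0$.
> 4. Remove the end marker by Lemma 1.

As an example, take the visible transitions

$$a:\iota\to p_1+p_2,\quad b:p_1\to p_3,\quad c:p_2\to p_4,\quad u:p_5\to p_1+p_2,\quad v:p_5\to o,$$

a silent skip $\tau_1:p_1\to p_3$, and a silent join $\tau_2:p_3+p_4\to p_5$. Both can be peeled early, in this order. On $acbucv\#$, the partial sums of $\mathit{in}_{p_1}-\mathit{out}_{p_1}$ are $0,1,0,0,1,1,1$. Step 2 computes the increments of their suffix minima $0,0,0,0,1,1,1$. It thus leaves the first token on $p_1$ for $b$ and sends the second through the skip.

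### 3.3 Behavioral equivalence

**Theorem 1.** *Let $\mathcal W$ be a Workflow net that is $k$-bounded on runs and whose core transitions are simple. Algorithm 1 returns a specification over $V$ such that (i) every trace in $L(\mathcal W)$ satisfies it, and (ii) every trace satisfying it belongs to $L(\mathcal W)$. Its size is $O(4^mk|F|)$, where $m$ is the largest number of places in a component of the core. In particular, the size is $O(k|F|)$ if the core is empty.*

We first explain the recurrences (1).

**Lemma 4.** *Let the core transitions be simple, and fix non-negative integer sequences $e_\tau$ for the peeled transitions. A schedule with $\partial x_\tau=e_\tau$ for all peeled $\tau$ exists iff, for every component $Q$, the solution of (1) is non-negative and $g_Q(N)=0$.*

*Proof.* The components are independent. For $Q$, form a network with nodes $(p,i)$ for $p\in Q$ and $1\le i\le N$, and supplies $d_p(i)$. It has uncapacitated arcs $(p,i)\to(p,i+1)$ for $i<N$, and $(p,i)\to(p',i)$ for each core transition $\tau:p\to p'$. Read the flows on these arcs as $r_p(i)$ and $\partial x_\tau(i)$. The required schedules then correspond to the non-negative integer flows whose net outflow at each node equals its supply.

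By Gale's theorem [9], such a flow exists iff the total supply is zero and every node set that no arc enters has non-negative supply. The total supply is $g_Q(N)$. The node sets in question are given by chains $S_1\supseteq\dots\supseteq S_N$ of closed sets.

By induction on $i$, and downwards on $S$, the value $g_S(i)$ is the minimum of $\sum_{j\le i}d_{S_j}(j)$ over chains of closed sets $S_1\supseteq\dots\supseteq S_i\supseteq S$. The two terms in (1) cover the cases $S_i=S$ and $S_i\ne S$. Every such chain can be padded with empty sets to length $N$. Hence the second condition says exactly that all $g_S(i)$ are non-negative. ∎

*Proof of Theorem 1.* Transitions on silent cycles lie in the core, so Lemma 2 applies.

*(i)* Let $w\in L(\mathcal W)$. We show by induction along Step 2 that some schedule has increments $e_\sigma$ for all transitions $\sigma$ treated so far. Initially, any schedule will do.

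Let $y$ be such a schedule and let $\tau$ be the next transition. For a guard $p$, let $u_p$ be the sequence of partial sums of $d_p$, and put $u=\min_pu_p$. Lemma 2(b) gives $|d_p|\le k+1\le2k$, so clipping leaves $d_p$ unchanged. No other untreated silent transition touches a guard. Under $y$, we therefore have $r_p=u_p-y_\tau$ if $\tau$ is early, and $r_p=u_p+y_\tau$ if it is late.

If $\tau$ is early, put $x_\tau(i)=\min_{i\le j\le N}u(j)$ for $i\ge1$. For $j\ge i$ we have $y_\tau(i)\le y_\tau(j)\le u(j)$, so $y_\tau\le x_\tau\le u$. Also $x_\tau(N)=y_\tau(N)$, since $r_p(N)=0$ for every guard. The sequence $x_\tau$ is non-decreasing. Substituting it for $y_\tau$ keeps $r$ non-negative on the guards, does not decrease $r$ on the outputs, and preserves the final values. We again have a schedule.

If $\tau$ is late, put $x_\tau(i)=\max_{0\le j\le i}(-u(j))$. For $j\le i$ we have $y_\tau(i)\ge y_\tau(j)\ge-u(j)$. Thus $-u\le x_\tau\le y_\tau$, with equality at $N$. Substitution keeps $r$ non-negative on the guards and does not decrease it on the inputs. This too gives a schedule.

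It remains to check that $e_\tau=\partial x_\tau$. Let $r$ now refer to the new schedule, so that $0\le r_p\le k$ by Lemma 2(b). As $u_p-u_{p_0}=r_p-r_{p_0}\in[-k,k]$, the counter in $D_p$ never clips. Hence $D_p=u_p-u_{p_0}$ and $d=\partial u$. Let $z\in[0,k]$ be the minimum of $r_p$ over the guards.

- In the early case, $z=u-x_\tau$. So $z(N)=0$, and $z(i)=\max\{0,z(i+1)-d(i+1)\}$ for $1\le i<N$. Thus $z=\mathrm{cnt}^{\leftarrow}_k(-\mathbf Xd)$ and $\partial x_\tau=d-\partial z$.
- In the late case, $z=u+x_\tau$. So $z(i)=\max\{0,z(i-1)+d(i)\}$. Thus $z=\mathrm{cnt}_k(d)$ and $\partial x_\tau=\partial z-d$.

The last clipping has no effect by Lemma 2(b), which completes the induction.

Lemma 4 now gives $g_S\ge0$ and $g_Q(N)=0$. Core transitions preserve the number of tokens in $Q$, so

$$0\le g_S\le c_S\le g_Q=\sum_{p\in Q}r_p\le qk .$$

In particular, $\hat g_Q=g_Q$. By (1), the difference $z_S=c_S-g_S\in[0,qk]$ satisfies

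$$z_S(i)=\max\{0,\ z_S(i-1)+\partial c_S(i)-d_S(i)\}.$$

Downward induction on $S$ gives $\hat g_S=g_S$. Hence every constraint holds.

*(ii)* Suppose that $w$ satisfies all constraints. The signals $e_\tau$ are non-negative by construction. For each component, the signals $\hat g$ are non-negative, solve (1), and satisfy $\hat g_Q(N)=0$. By Lemma 4, $w$ has a schedule. By Lemma 2(a), $w\in L(\mathcal W)$.

**Space and time complexity.** A place guards at most one transition. Each $d_p$ is therefore formed at most twice, for a total cost of $O(|F|\log 2k)$. Step 2 uses one counter per guard and one per peeled transition, which costs $O(k|P|)$ by Lemma 3.

Consider a component with $q$ places and $f\ge q$ incident arcs. It has at most $2^q$ closed sets. Each costs $O(q\log 2kf)$ for $d_S$, $O(2^q\log 2qk)$ for $\hat c_S$, and $O(qk)$ for its counter. The component thus costs $O(4^qkf)$, and summing gives $O(4^mk|F|)$. The construction takes time polynomial in this bound. ∎

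**Corollary 1.** *A Workflow net without silent transitions has an equivalent specification iff it is $k$-bounded on runs for some $k$. In that case, one constraint per place and total size $O(k|F|)$ suffice. This includes every sound net without silent transitions.*

*Proof.* Sufficiency is Theorem 1. If two prefixes of runs lead to different markings, no suffix completes both. Infinitely many such markings would make the language non-regular, contrary to Observation 1. ∎

### 3.4 Safe nets without silent AND-joins

Safety allows us to handle some cores that contain AND-splits.

**Theorem 2.** *A safe Workflow net with no silent cycle and no silent AND-join has an equivalent specification of size $O(|F|\log|F|)$.*

*Proof.* We define signals $e_\tau\in\{0,1\}$ for all $\tau\in H$. For each place $p$, we require that the partial sums of $d_p$ stay in $\{0,1\}$ and end at $0$. This is $\mathrm{Flow}(\{p\})$ with $k=1$. By Lemma 2, only traces of the net satisfy these constraints. It suffices to choose the $e_\tau$ so that they are the increments of a schedule whenever $w\in L(\mathcal W)$.

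Take a run for $w$ and track individual tokens. Regard the tokens placed on $A_i=\{p:\mathit{in}_p(i)=1\}$ as created in gap $i$. A silent firing consumes a single token, so it can be moved into the gap where that token was created. Do this for all silent firings, in order. Gap $i$ then turns $A_i$ into a set $B_i$ of marked places, whose tokens are consumed only by visible transitions or by $\#$.

Let $R_i\supseteq A_i$ be the set of places reachable from $A_i$ in the silent subnet. At the start of gap $i$, no older token lies on a place $p\in R_i$: otherwise, moving a new token to $p$ would violate safety. By acyclicity, formulae $\rho_p$ expressing $p\in R_i$ have total size $O(|F|)$. We claim that $p\in B_i$ is expressed by

$$\beta_p=\rho_p\wedge\big((\neg\mathbf X\rho_p)\,\mathbf U\,\mathit{out}_p\big).$$

If $p\in B_i$, its token stays until some $t_j$ consumes it, so $p\notin R_l$ for $i<l\le j$. Conversely, suppose that $\beta_p$ holds at $i$ with witness $j$. The token that $t_j$ takes from $p$ was created neither before gap $i$ nor after it. Hence $p\in B_i$.

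In reverse topological order, let $v_p$ be the largest value among the following options:

- keep the token on $p$, with value $1$, allowed only if $\beta_p$ holds;
- fire a silent transition with input $p$, with value the sum of $v$ over its outputs.

If there is no option, put $v_p=-\infty$. Thus $v_p$ is the largest number of leaves in a silent firing tree rooted at $p$ whose leaves all lie in $B_i$. For $p\in R_i$, safety gives $v_p\le|P|$, and $v_p$ depends only on values in $R_i$. We may therefore clip at $|P|$ and represent $-\infty$ by a flag. These signals cost $O(|F|\log|F|)$.

Starting from $A_i$, follow the first best option at each place. This yields a forest with at least $|B_i|$ leaves, all in $B_i$. Fire it in topological order at the start of gap $i$. Each place receives all its tokens before losing any, so by safety it occurs in the forest at most once. The leaves are therefore exactly $B_i$, and the forest has the same effect as the original gap.

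Accordingly, let $e_\tau=1$ iff $\tau$ is the first best option at its input $p$, and either $\mathit{in}_p=1$ or $e_\sigma=1$ for a silent $\sigma$ with output $p$. These signals describe the forest and fit within the size bound. ∎

## 4 Scope and optimality

Our examples use the following construction. Take a net without isolated places in which every transition has an input and an output. Let $M_0$ be a marking with at most one token per place. Suppose that:

- $M_0$ can be reached again from every marking reachable from it;
- none of those markings strictly contains $M_0$;
- every transition is enabled at one of them.

*Wrapping* adds places $\iota,o$ and visible transitions $\mathit{start}:\iota\to M_0$ and $\mathit{stop}:M_0\to o$. The result is a sound Workflow net. Indeed, $\mathit{stop}$ can fire only at $M_0$, and every transition occurs in a run. Tracing tokens backwards and forwards along runs gives the required paths from $\iota$ to $o$.

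### 4.1 Which silent features can be allowed

**Theorem 3.** *Let $\Phi$ be a subset of the five features of Definition 1. Every sound Workflow net whose silent subnet has only features in $\Phi$ has an equivalent specification iff $\Phi$ includes none of the following sets:*

- *(A) {XOR-split, XOR-join, AND-join};*
- *(B) {XOR-split, XOR-join, AND-split};*
- *(C) {cycle, AND-join}.*

*If $\Phi$ includes none of them, Theorem 1 applies to all these nets.*

*Proof.* Suppose that $\Phi$ includes none of the three sets. Sound nets are bounded, so it suffices to show that core transitions are simple. This is immediate if $\Phi$ has no AND feature. Otherwise, $\Phi$ omits an XOR feature.

First, all transitions on silent cycles are simple. If there is a cycle, there is no AND-join, by (C). Since no transition is dead, a token can reach the cycle and travel around it. An AND-split on the way would produce a strictly larger marking, contrary to soundness.

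Now suppose that some core transitions lie on no cycle. If there is no XOR-split, no silent path leaves a cycle. A topologically first such transition then has only private inputs. If there is no XOR-join, no silent path enters a cycle. A topologically last such transition then has only private outputs. Either case contradicts the definition of the core. Hence all core transitions lie on cycles and are simple.

For the converse, we give three sound nets whose languages violate Observation 1.

*Obstacle (A).* For $j\in\mathbb Z_3$ and $\beta\in\{0,1\}$, take

$$a_j:z_j\to q_{j+1,0}+q_{j+1,1},\qquad \tau_{j,\beta}:q_{j,\beta}+q_{j+1,\beta}\to z_{j+1},$$

with the $\tau_{j,\beta}$ silent and $M_0=z_0+q_{0,0}$. The silent features are exactly (A). From $z_j+q_{j,\beta}$, the only possible steps are $a_j$ and then $\tau_{j,\beta}$, which lead to $z_{j+1}+q_{j+1,1-\beta}$. The reachable markings form a cycle of twelve safe, pairwise incomparable markings that uses every transition. Wrapping gives a safe and sound net. It accepts $\mathit{start}\,(a_0a_1a_2)^n\,\mathit{stop}$ iff $n$ is even.

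*Obstacle (B).* Before wrapping the preceding net, add the inverse $\bar t$ of every transition $t$. Make only the $\bar\tau_{j,\beta}$ silent, so that the silent features are exactly (B). Every step can be undone. Giving weight $2$ to the $z$-places and $1$ to the $q$-places yields a conserved total. Hence wrapping applies.

A run projecting to $\mathit{start}\,(\bar a_2\bar a_1\bar a_0)^n\,\mathit{stop}$ uses only inverse transitions between its ends. Read backwards, this part is a firing sequence of the preceding net from $M_0$ to $M_0$ with projection $(a_0a_1a_2)^n$, and conversely. Such a run exists iff $n$ is even.

*Obstacle (C).* Take silent transitions $\tau_j:p_{j+1}+s_j\to p_j$ for $j\in\mathbb Z_6$. Their features are exactly (C). For $j=0,1,2$, with $c_3=c_0$, add the visible transitions

$$
\begin{aligned}
a_j&:c_j+p_{j+1}+p_{j+4}\to c'_j+p_{j+1}+p_{j+4},\\
b_j&:c'_j+p_j+p_{j+3}\to c_{j+1}+p_j+p_{j+3}+s_{j+2}+s_{j+5}.
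\end{aligned}
$$

Define *windows* $W_j^{\alpha\beta}$, whose bits record whether $\tau_j$ and $\tau_{j+1}$ have fired:

$$
\begin{aligned}
W_j^{00}&=p_{j+1}+p_{j+2}+s_j+s_{j+1}, & W_j^{10}&=p_j+p_{j+2}+s_{j+1},\\
W_j^{01}&=2p_{j+1}+s_j, & W_j^{11}&=p_j+p_{j+1}.
\end{aligned}
$$

Let $M_0=c_0+W_0^{00}+W_3^{10}$ and $M_1=c_0+W_0^{11}+W_3^{11}$. Add a visible reset transition $M_1\to M_0$.

Consider the markings consisting of $c_j$ or $c'_j$, a window at $j$, and a window at $j+3$. Each has one control token and four tokens on $p$-places, which determine the rest. They are thus pairwise incomparable, and the reset is enabled only at $M_1$. The other transitions act as follows:

- a silent firing changes a bit from $0$ to $1$, and every such change is possible;
- $a_j$ requires $\alpha\le\beta$ in both windows and leaves them unchanged;
- $b_j$ requires $\alpha=1$ in both windows and turns each $W_l^{1\beta}$ into $W_{l+1}^{\beta0}$.

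All reachable markings therefore have this form. By setting all bits to $1$ before each visible step, we can always reach $M_1$, and then $M_0$. Every transition can fire, so wrapping applies.

After $a_jb_j$, a window whose first bit was $1$ again has first bit $1$. A window with bits $10$ can keep exactly those bits. A window with bits $00$ can keep them too, by setting only its first bit between $a_j$ and $b_j$. Three such steps exchange the positions of the two windows. Hence $\mathit{start}\,(a_0b_0a_1b_1a_2b_2)^n\,\mathit{stop}$ is accepted iff $n$ is even. ∎

**Corollary 2.** *Among safe and sound Workflow nets without silent cycles, (A) is the only obstacle. Such a net has an equivalent specification of size $O(|F|\log|F|)$ whenever it lacks one of the features in (A).*

*Proof.* If an XOR feature is absent, the preceding proof shows that the core is empty, and Theorem 1 applies. If AND-joins are absent, Theorem 2 applies. The example for (A) is safe and has no silent cycle. ∎

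### 4.2 Optimality of the size

**Theorem 4.** *For every $n\ge1$ and every power of two $k$, there is a sound $k$-bounded Workflow net, without silent transitions and with $O(n+\log k)$ arcs, for which every equivalent specification has (i) at least $nk-1$ distinct until or since subformulae, and (ii) temporal nesting depth at least $(k-1)/2$.*

*Proof.* Let $k=2^r$. For $1\le l\le r$ and $1\le j\le n$, take the transitions

$$z_{l-1}\to z_l+y_l,\qquad y_l\to z_l,\qquad z_r\to p_1+\dots+p_n,\qquad a_j:p_j\to p'_j,$$

together with their inverses. Call the inverse of $a_j$ by the name $b_j$, and let $M_0=z_0$. For each $j$, giving weight $2^{r-l}$ to $z_l$ and $y_l$, and weight $1$ to $p_j$ and $p'_j$, yields the conserved total $k$. Wrapping therefore gives a sound $k$-bounded net.

Let $u$ be a firing sequence from $\iota$ that puts $k$ tokens on every $p_j$, and let $v$ complete it to a run. For a word $w$ over the $a_j$ and $b_j$, the trace $uwv$ is a run iff, for every $j$, the excess of $a_j$ over $b_j$ stays in $[0,k]$ and ends at $0$.

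Let $\varphi$ be the conjunction of an equivalent specification, and let $\delta$ be its temporal depth. We use the standard deletion principle [17]. If positions $i<i'$ of a model satisfy the same subformulae of $\varphi$, deleting positions $i,\dots,i'-1$ leaves a model. This holds because the inherited truth values still obey the one-step expansion laws, which determine truth on finite traces.

*(i)* Choose a sequence $j_1,\dots,j_{nk}$ in which every index occurs $k$ times. Put

$$E_1=a_{j_1}b_{j_1},\qquad E_{l+1}=E_l^{2\delta+1}\,a_{j_{l+1}}\,E_l^{2\delta+1}\,b_{j_{l+1}}.$$

Each $E_l$ is balanced, and its largest excess for $j$ is the number of occurrences of $j$ among $j_1,\dots,j_l$. Thus $uE_{nk}v\models\varphi$. For an interval $I$ of this trace, let $Z(I)$ be the set of until and since subformulae whose truth value is not constant on $I$.

We claim that every occurrence $I$ of $E_{l+1}$ contains an occurrence $J$ of $E_l$ with $Z(J)\subsetneq Z(I)$. Applying this $nk-1$ times proves (i).

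Suppose instead that $Z(J)=Z(I)$ for every copy $J$ of $E_l$ in the two blocks $E_l^{2\delta+1}$. Call a copy *$h$-inner* if its block has at least $h$ copies on each side of it. We show by structural induction that a subformula of depth at most $h$ has the same sequence of truth values on all $h$-inner copies of both blocks.

Letters and Boolean connectives are immediate. So are $\mathbf X$ and $\mathbf Y$, since the neighbors of an $h$-inner copy are $(h-1)$-inner. A subformula $\chi\,\mathbf S\,\psi$ outside $Z(I)$ is constant. If it belongs to $Z(I)$, it changes value within the preceding copy. That copy must then contain a position satisfying $\psi\vee\neg\chi$. From there on, the values of $\chi\,\mathbf S\,\psi$ are determined by those of its arguments, which agree on all $(h-1)$-inner copies. Until is symmetric.

The first positions of the two middle copies therefore satisfy the same subformulae. Deleting the factor between them removes whole copies of $E_l$ and one letter $a_{j_{l+1}}$. The result is a model but not a run, a contradiction.

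*(ii)* In $ua_1^kb_1^kv$, a subformula of depth $h$ is constant on the positions of $a_1^k$ that have at least $h$ letters of this block on each side. This follows by induction, since an until or since formula is constant on any interval where both its arguments are. If $k\ge2\delta+2$, two adjacent positions satisfy the same subformulae. Deleting one gives a model that is not a run. Hence $k\le2\delta+1$. ∎

For $n\ge\log k$, part (i) gives the lower bound $\Omega(k|F|)$. By part (ii), no finite repertoire of templates, instantiated with sets of transitions, can specify all sound nets.

## 5 Related work

The closest result is that of Barbaro et al. [2], from which we take the plan of constraining each place separately. Their AlternatePrecedence constraint uses a since operator as a one-token memory, as does the base case of Lemma 3. For their class of nets, Corollary 1 has the same linear size, while their output has the advantage of using only three standard templates. Bergmann et al. [3] and Rocha et al. [16] extract constraints from imperative models for conformance checking, without a general equivalence guarantee. Qureshi et al. [15] start from sound free-choice nets and leave the equivalence of their output open.

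Extremal schedules of silent transitions are known from state estimation. Giua et al. [10] use minimal explanations for acyclic, backward conflict-free silent subnets. Declerck and Bonhomme [8] obtain least and greatest sequences under conflict-freeness assumptions. Peeling mixes the two directions, and we show that the resulting schedules have small LTL$_f$ definitions. The secure contractions of Vogler and Wollowski [19] eliminate a silent transition by pairing its input and output places. They may enlarge the net, and they do not apply to the skip in Section 3.2.

The splitting identity in Lemma 3 is a discrete form of the composition law for play and stop operators in hysteresis theory [6]. Translating cascades of flip-flops into past formulae is classical [12]; see also Borelli et al. [5]. General translations from automata to temporal logic, such as that of Boker et al. [4], start from a counter-free state space. Counter-freeness is easy to see for bounded nets without silent transitions, so the contribution of Corollary 1 is its size bound. The nested words in Theorem 4 follow a pattern familiar from the dot-depth and until–since hierarchies [7, 18]. We use them to count distinct subformulae across independent places.

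## 6 Conclusion and future work

We extended exact LTL$_f$ synthesis to Workflow nets that are bounded on runs and whose silent core has no AND-gateway. When the core is empty, the size $O(k|F|)$ is optimal in the worst case. For sound nets, the translation covers every combination of the five silent features that guarantees a specification.

We do not know whether the factor $4^m$ can be made polynomial. Our classification concerns combinations of features, so a structural description of the individual definable nets remains open. So does the classification of safe nets with silent cycles. We have not treated duplicate visible labels, and the algorithm has yet to be implemented and evaluated on discovered models.
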